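# Vantage Point Trees and the Trade-off Between Construction and Search in Doubling Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A *vp-tree* is built with about $n\log_2 n$ metric evaluations, the budget of sorting. We ask how fast a nearest neighbor search this budget can buy in a space of given intrinsic dimension, and whether the vp-tree attains it.

Fix $N\ge16$, and suppose that every bounded set can be covered by $N$ sets of one sixteenth its diameter. Suppose also that queries are distributed like the data, that distances have no ties, and that the expected logarithm of the spread is at most $\sqrt n$. Then the unmodified vp-tree with random vantage points finds an exact nearest neighbor with $O(n^{1-c\log N/N})$ expected evaluations. Conversely, for infinitely many $n$ there is such an instance on which every index built from $n\log_2 n$ evaluations, with no other access to the data, needs $\Omega(n^{1-C\log N/N})$. Here $c$ and $C$ are absolute positive constants.

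A lower bound of the same form holds for all vp-trees, whatever effort goes into selecting vantage points. Always selecting the most remote element can raise the cost to $\Omega(n/\log^2 n)$, even when $N=17$.

**Keywords** — Metric Space, Nearest Neighbor, Vantage Point Tree, Doubling Dimension, Randomized Methods, Lower Bounds.

## 1 Introduction.

The vp-tree of Yianilos [1], found independently by Uhlmann [2], divides a database at the median distance from one of its members and recurses. Yianilos motivates it by analogy with sorting and binary search. He hopes that an effort comparable to sorting will yield searches whose cost reflects the intrinsic dimension of the data.

His theorems give logarithmic cost when spheres have probability zero (the *ZPS* property). They do so for a sufficiently small search radius, chosen after the size of the database is known, and a ball of that radius need not contain any neighbor. We ask what happens at the true nearest neighbor distance, and whether some other use of the same construction effort would do better.

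We measure dimension by the *cover number* $N$ of §2.1, whose logarithm is within a factor of four of the doubling dimension. For fixed large $N$, and under the assumptions in the abstract, the worst-case search exponent of the random vp-tree lies between

$$1-\frac{50\log_2N}{N}\qquad\text{and}\qquad 1-\frac{\log_2N}{30N}.$$

The lower bound holds for every index that learns about the data only through metric evaluations and is built with $n\log_2n$ of them. So the sorting budget does not in general buy logarithmic search. It does buy a saving in the exponent, and the vp-tree obtains a constant fraction of the best possible saving without knowing $N$. Corresponding bounds hold for smaller budgets and trees with buckets.

We now summarize the related work. For ordered sets, Borodin, Guibas, Lynch and Yao [3] determined the trade-off between comparisons made before and after a query arrives. Our Theorem 3 is a metric counterpart.

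Clarkson [4] analyzed search in spaces of bounded dimension with queries exchangeable with the data. We adopt his query model and his way of counting near neighbors scale by scale. Structures based on nets [5, 6] answer approximate queries much faster than the bounds above. That of [6] takes $2^{O(\dim)}\log n$ time for a fixed approximation factor, after a construction taking $2^{O(\dim)}n\log n$. Theorem 3 shows that the exponential factor in the construction cost cannot be dropped, even if searches are allowed $\sqrt n$ evaluations. The lower bounds of [6, 7] concern search after unlimited construction, and the trade-offs of [8] concern storage.

Pestov [9] proves lower bounds for metric trees when the dimension grows with $n$. Positive results are known for other partition schemes: forests that set aside points near each cut [10], random projection trees [11], and trees of bisector cuts under a growth condition [12]. We know of no earlier sublinear bound for the ordinary vp-tree in general doubling spaces, and of no polynomial lower bound for it in fixed dimension.

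Finally, [1] suggests that vantage points near the corners of a space are the best ones. Bustos, Navarro and Chávez [13] found experimentally that outliers need not be good pivots. We show that in the worst case no selection improves on random selection by more than a constant factor in the saving, while a natural corner rule can lose the saving entirely.

Upper bounds appear in §2, the bound for all indexes in §3, and the results on selection in §4.

## 2 Search with Random Vantage Points.

**2.1 Notation.** The database consists of $n$ elements of a metric space $(\mathcal S,d)$. The *cost* of a computation is the number of times it evaluates $d$.

**Definition 1** *A set has cover number at most $N$ if each of its bounded subsets $A$ is a union of at most $N$ sets of diameter at most $\operatorname{diam}(A)/16$.*

Replacing 16 by 2 defines the doubling constant $\lambda$, whose logarithm is the doubling dimension. The least valid $N$ satisfies $\lambda\le N\le\lambda^4$.

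The *spread* $\Delta$ of a finite set is the ratio of its largest to its smallest nonzero distance. A set is *tie-free* if no member is equidistant from two others. Independent samples from a ZPS distribution are tie-free with probability one.

We use Hoeffding's inequality [14]: a sum of $m$ independent zero-one variables deviates from its mean by $z$ or more, in a given direction, with probability at most $\exp(-2z^2/m)$.

**2.2 Trees and Searches.** Each node $v$ has a set $S_v$ and a vantage point $p_v\in S_v$. Of the other elements, the $\lfloor(|S_v|-1)/2\rfloor$ nearest to $p_v$ form the left child and the rest form the right child. Ties are broken by any fixed rule. The value $\mu_v$ lies midway between the largest left distance and the smallest right distance.

A node $w$ lying $i$ levels below $v$ satisfies $2^{-i}|S_v|-2\le|S_w|\le2^{-i}|S_v|$. Hence

$$|S_w|\ge2^{-i-1}|S_v|\quad\text{whenever}\quad2^{-i}|S_v|\ge4.\tag{2.1}$$

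**Definition 2** *A tree is $s$-sampled if each node makes $s$ independent uniform draws from its set, and a fixed function of these draws selects one of them as the vantage point.*

Random selection is the case $s=1$. The procedure *Select_vp* of [1], with samples of constant size drawn with replacement, is another example.

We fix an integer $t\le\log_2n$ and suppose that at least $t$ levels are built. The nodes at depth $t$ may be left as buckets to be scanned. The construction then costs at most $tn$, apart from selection, which is free when $s=1$. For the complete tree we take $t=\lfloor\log_2n\rfloor$.

Given a query $q$ and a radius $\tau$, call the left child of $v$ *admissible* if $d(q,p_v)\le\mu_v+\tau$, and the right child admissible if $d(q,p_v)\ge\mu_v-\tau$. A node is *reachable* if every step to it from the root is admissible.

The *standard search* is Algorithm 3 of [1]. It proceeds depth first, trying the left child first exactly when $d(q,p_v)<\mu_v$. It reduces its radius whenever it meets a nearer element, and enters only children admissible at the current radius. Once it has finished or pruned a subtree, its radius is at most the distance from $q$ to every element of that subtree.

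**2.3 A Random Walk.** Fix $q$ and $\tau$, and write $g(x)=d(q,x)$. Let $r_v$ be the least $r$ such that $g\le r$ on at least half of $S_v$. Call $v$ *heavy* if $r_v\le7\tau$. Call it *live* if it is reachable and neither it nor any ancestor is heavy.

A single level may offer no pruning, since every candidate's median sphere can pass through $q$. But a failure to prune tells us something about the children. The definitions and the triangle inequality give two facts.

**(A)** If the right child of $v$ is admissible, then $g\le2g(p_v)+\tau$ on the left child. That child and $p_v$ together make up at least half of $S_v$, so $2g(p_v)+\tau\ge r_v$.

**(B)** If the left child is admissible, then every element of the right child is at distance at least $g(p_v)-\tau$ from $p_v$.

We use (A) to confine a random path to one distance scale, and (B) to exhaust the elements at that scale.

**Lemma 1** *For each $s$ there is an $N_0(s)$ with the following property. Suppose the database has cover number at most $N$, where $N\ge N_0(s)$, and the tree is $s$-sampled. Given a live node $v$ with $|S_v|\ge2^{9N+2}$, the expected number of its live descendants $9N$ levels below is at most $2^{9N}N^{-1/(3s)}$.*

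*Proof:* Walk down from $v$ for $9N$ steps. At each node first make its draws, and then choose a child by a fair coin. The walk *dies* if it meets a node that is not live, though we let it continue afterwards. We must show that it survives with probability at most $N^{-1/(3s)}$.

Put $\epsilon=N^{-1/(2s)}$, and take $N_0(s)\ge4^s$ so that $\epsilon\le1/2$. For a node $u$ let

$$I_u=\{x\in S_u:\ 2g(x)+\tau<r_u\}.$$

A step from a live node $u$ is *confining* if $|I_u|\le\epsilon|S_u|$, $g(p_u)\le r_u$, the right child is admissible, and the walk goes left.

We claim that each step from a live node is fatal or confining with probability at least $\epsilon^s/2$. If $|I_u|>\epsilon|S_u|$, then all draws fall in $I_u$ with probability at least $\epsilon^s$, and by (A) a right step is then fatal. Otherwise, all draws satisfy $g\le r_u$ with probability at least $2^{-s}\ge\epsilon^s$. Then either the right child is admissible and a left step is confining, or it is not and a right step is fatal. This proves the claim. Since $\epsilon^s=N^{-1/2}$, the walk survives $N$ steps with none confining with probability at most $e^{-\sqrt N/2}$.

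Now condition on the walk up to its first confining step, and suppose this is one of the first $N$ steps. Let it lead from $u$ to $w$, and write $I=I_u$ and $r=r_u>7\tau$. By (A), the diameter of $S_w$ is at most $4r+2\tau<30r/7$. So $S_w$ can be partitioned into at most $N$ *pieces* of diameter less than $2r/7$. On the other hand, every $p\in S_w\setminus I$ has

$$g(p)-\tau\ \ge\ (r-3\tau)/2\ >\ 2r/7.\tag{2.2}$$

At each of the next $8N$ steps, mark one direction before the coin is tossed: right if the left child is admissible, and left otherwise. Let $Z$ count the steps taken in the marked direction, and let $Y$ count the steps whose vantage point lies in $I$.

A marked left step is fatal. By (B) and (2.2), a marked right step with vantage point $p\notin I$ discards all that remains of the piece containing $p$. This can happen at most $N$ times. Survival therefore implies $Z\le N+Y$.

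The variable $Z$ is binomial with parameters $8N$ and $1/2$, so $\Pr(Z\le2N)\le e^{-N}$. Each step at least halves the expected number of remaining elements of $I$. So for $0\le i<8N$, the node $i$ steps below $w$ contains in expectation at most $\epsilon2^{-i}|S_u|$ of them. By (2.1) we have $|S_u|\ge2^{8N+2}$, and by (2.1) again that node has at least $2^{-i-2}|S_u|$ elements. Its vantage point thus lies in $I$ with probability at most $4s\epsilon$. Markov's inequality gives $\Pr(Y\ge N)\le32s\epsilon$.

Altogether the walk survives with probability at most

$$e^{-\sqrt N/2}+e^{-N}+32sN^{-1/(2s)},$$

which is at most $N^{-1/(3s)}$ for all sufficiently large $N$. □

**2.4 Restricted Search.** For the rest of §2 let $N\ge N_0(s)$, and put

$$m=\left\lfloor\frac{t}{10N}\right\rfloor,\qquad\theta=N^{-m/(3s)}.$$

A set of smaller cover number also has cover number at most $N_0(s)$, so no set is excluded. Since $\log_2(1/\theta)\le t\log_2N/(30N)$, we have $\theta\ge n^{-1/10}$. For the complete tree, with $N$ and $s$ fixed,

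$$\theta n=O\!\left(n^{1-\log_2N/(30sN)}\right).\tag{2.3}$$

Let $M(q,\tau)$ be the number of database elements within distance $7\tau$ of $q$. Our first theorem assumes nothing about ties, spread, or the source of the query.

**Theorem 1** *Let the database have cover number at most $N$, and fix $q$ and $\tau\ge0$ before an $s$-sampled tree of at least $t$ levels is drawn. The expected cost of visiting all reachable nodes is at most $2\theta n+2M(q,\tau)$. In particular, this bounds the expected cost of the standard search with initial radius $\tau$.*

*Proof:* If $m=0$ the claim is trivial. Otherwise let $j=9Nm$. By (2.1), nodes of depth at most $j-9N$ have at least $2^{10N-1}$ elements. So Lemma 1 may be applied $m$ times, and the expected number of live nodes at depth $j$ is at most $\theta2^j$.

Each element evaluated is a vantage point above depth $j$, or lies in a live node of depth $j$, or lies in a heavy node. The first kind number fewer than $2^j\le n^{9/10}\le\theta n$. The second kind number at most $\theta n$ in expectation. The heavy nodes with no heavy ancestor are disjoint, and at least half of each lies within $7\tau$ of $q$. So the third kind number at most $2M(q,\tau)$. □

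**2.5 Unrestricted Search.** Ordinarily no suitable radius is known in advance. We show that the standard search finds one in the first subtree it explores.

**Theorem 2** *Let $U$ be a tie-free set of $n+1$ points with cover number at most $N$ and spread $\Delta$. Draw $q$ uniformly from $U$, and build an $s$-sampled tree of at least $t$ levels on $U\setminus\{q\}$. The standard search with infinite initial radius finds the nearest neighbor of $q$ at expected cost at most*

$$5\theta n+4n^{1/5}N(1+6\log_2\Delta).$$

*Proof:* Again assume $m\ge1$, so that $n\ge2^{10N}$. Let $k=\lceil\log_2(1/\theta)\rceil$. Then $k\le t$ and $1/\theta\le2^k\le2/\theta$. Let $v_0,\dots,v_k$ be the path from the root that always takes the child tried first. Put $V_i=S_{v_i}\cup\{q\}$, and let $\rho$ be the distance from $q$ to $S_{v_k}$. We first bound the expectation of $M(q,\rho)$.

If the path goes left at $v_i$, then $V_{i+1}$ consists of a prescribed number of the points of $V_i\setminus\{p_{v_i}\}$ nearest to $p_{v_i}$. If it goes right, the same holds with the farthest points. So $V_{i+1}$ is determined by $V_i$, the draws and the direction, without knowing which point is the query.

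Accordingly, define a *history* $H$ by starting from $V_0=U$ and choosing, for each $i<k$, an $s$-tuple from $V_i$ and a direction. This determines $V_1,\dots,V_k$. Give $H$ the weight

$$w(H)=\prod_{i<k}(|V_i|-1)^{-s}.$$

Given $q=x$, the history $H$ occurs with probability either $0$ or $w(H)$, and it can occur only if $x\in V_k$. Step $i$ has $2|V_i|^s$ continuations, and $|V_i|-1\ge n/2^{i+1}$. Hence

$$\sum_Hw(H)\ \le\ 2^k\exp\!\left(s2^{k+1}/n\right)\ \le\ 2^{k+1}.$$

Next fix $V\subseteq U$ and $y\in U$, and consider the points $x\in V\setminus\{y\}$ with $d(x,y)\le7d(x,V\setminus\{x\})$. Those with $d(x,y)\in[R,8R/7)$ are at mutual distance at least $R/7$, and form a set of diameter less than $16R/7$. So there are at most $N$ of them. At most $1+6\log_2\Delta$ such ranges cover all the distances. Summing over the $n+1$ choices of $y$ and over histories, and recalling that each query has probability $1/(n+1)$, we obtain

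$$\mathrm E\,M(q,\rho)\ \le\ 2^{k+1}N(1+6\log_2\Delta).$$

No search costs more than $n$. By Markov's inequality, the event $M(q,\rho)>\theta n$ therefore contributes at most $4\theta^{-2}N(1+6\log_2\Delta)$ to the expected cost. This gives the second term, since $\theta^{-2}\le n^{1/5}$.

Let $\tau_q$ be the largest of the distances $d(q,y)$, $y\in U$, for which $M(q,d(q,y))\le\theta n$. It does not depend on the draws. Outside the event just considered, $\rho\le\tau_q$. The search finishes or prunes the subtree at $v_k$ before entering any other node off the path, and its radius is then at most $\rho$. Steps along the path are admissible at every radius. So the search enters only nodes in the subtree at $v_k$ and nodes reachable at radius $\tau_q$. The former cost at most $\theta n$. By Theorem 1, the latter cost at most $4\theta n$ in expectation. □

If the database and query are independent draws from one ZPS distribution, we may condition on the set $U$ of all the draws. The theorem then holds with $\log_2\Delta$ replaced by its expectation. When that expectation is at most $\sqrt n$, the cost is $O(\theta n)$, since either $\theta=1$ or $N\le\log_2n$. Together with (2.3), this is the upper bound announced in §1.

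## 3 The Cost of Construction.

We now consider arbitrary indexes. An index may know the space and the distribution, may use randomness, and has unlimited storage and computing time. It learns about the database elements and the query only by evaluating distances among them. This is the black-box model of [7].

**3.1 A Space of Strings.** Our instance is a hierarchy of equidistant clusters, as is customary in this model, with an extra coordinate that breaks ties.

Let $N\ge16$ and $h\ge1$ be integers. Put $n=2N^h$, $\ell=2h+1$ and $\gamma=32^{-\ell}$. A point $x$ of the space $\mathcal X_{N,h}$ consists of a string of $\ell$ digits from $\{1,\dots,N\}$ and a number $u_x\in[0,1]$. The *agreement* $a(x,y)$ is the length of the longest common prefix of the two strings. Let $\delta(x,y)=32^{-a(x,y)}$ if the strings differ, and $\delta(x,y)=0$ otherwise. Define

$$d(x,y)=\sqrt{\delta(x,y)^2+\gamma^2(u_x-u_y)^2},$$

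so that $\delta\le d\le\delta+\gamma$. The database and query are drawn independently and uniformly.

This space is Euclidean. Take one axis for each nonempty prefix. Give $x$ the coordinate $c_i$ on the axis of its own prefix of length $i$, and zero on the other axes, where $2\sum_{i>a}c_i^2=32^{-2a}$ for $0\le a<\ell$. One further axis carries $\gamma u_x$.

The cover number is at most $N$. A set whose least agreement is $a<\ell$ has diameter at least $32^{-a}$, and digit $a+1$ splits it into parts of diameter at most $32^{-a-1}+\gamma\le32^{-a}/16$. Any other set lies in a segment and needs only 16 parts.

A sphere meets each segment in at most two points, so ZPS holds. Among $n+1$ draws, some two values $u_x$ lie within $z$ of each other with probability at most $(n+1)^2z$. Hence $\mathrm E\log_2\Delta=O(\log n)$.

**3.2 Guessing Digits.** Learning one digit takes about $N$ evaluations, even when unknown elements are compared with one another. To prove this we give away a digit once it has failed many comparisons. A similar device is used in lower bounds for equivalence class sorting [15].

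**Lemma 2** *Suppose some strings are known and the others are independent and uniform. A deterministic procedure adaptively asks for the agreements of at most $T$ pairs of distinct elements. We can disclose digits as it runs so that:*

1. *The disclosed digits of each unknown string $x$ form a prefix. Its length $D(x)$ is at least every agreement reported for $x$.*
2. *$\mathrm E\sum_xD(x)\le9T/N$.*
3. *Condition on all answers and disclosures, and on all strings other than $x$. If $D(x)<h$, then $x$ begins with any given $h$ digits with probability at most $2N^{D(x)-h}$.*

*Proof:* Regard the digits of known strings as already disclosed. Answer each question by testing corresponding digits for equality, from the left, until a test fails or the strings end. When a test succeeds, disclose both digits. When it fails, give a *mark* to each hidden digit involved. Disclose a digit as soon as it has at least $N/2$ marks.

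A digit is tested only when all earlier digits of its string have been disclosed, which gives the first claim. Given the record so far, the hidden digits are uniform over the assignments consistent with it. The only constraints on a hidden digit are inequalities, one for each of its marks. So, given also all the other digits, it is uniform on more than $N/2$ values. The digits of $x$ beyond position $D(x)+1$ have never been tested. This gives the third claim.

It also shows that a test involving a hidden digit succeeds with conditional probability at most $2/N$. Let $W$ count such successes. At most $T$ tests fail, so $\mathrm EW\le(2/N)(\mathrm EW+T)$, or $\mathrm EW\le2T/(N-2)$. Successes disclose at most $2W$ digits. There are at most $2T$ marks, and they disclose at most $4T/N$ digits. The expected total is at most $4T/(N-2)+4T/N\le9T/N$. □

**3.3 The Trade-off.** After a cheap construction, most elements have few known digits, and a search has little to tell them apart by.

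**Theorem 3** *Let the database and query be drawn from $\mathcal X_{N,h}$, with $N\ge16$ and $n=2N^h$, and let $t\ge0$. Suppose an index makes at most $tn$ evaluations before the query arrives and at most $Q$ afterwards. If it returns a nearest neighbor with probability at least $2/3$, then*

$$2Q+1\ \ge\ \frac{n}{24}\,N^{-\lfloor50t/N\rfloor}.$$

*Proof:* By averaging, we may fix the random bits of the index. Give it all the numbers $u_x$, so that each evaluation amounts to asking for an agreement. Let $A=\lfloor50t/N\rfloor$. We may assume $A<h$, since otherwise the bound is trivial.

Apply Lemma 2 to the construction, and call $x$ *deep* if $D(x)>A$. Since $A+1>50t/N$, the expected number of deep elements is at most $9n/50$.

Call $x$ a *match* if $a(x,q)\ge h$. Every match is nearer to $q$ than every non-match. There is no match with probability $(1-N^{-h})^n\le e^{-2}$. The query is independent of the construction, so there is a deep match with probability at most $(9n/50)N^{-h}=0.36$. In all other cases, success requires returning a match that is not deep.

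Give the index the query's string. Whenever it names a database element in an evaluation, or returns one, reveal that element's entire string. At most $2Q+1$ elements are revealed, one at a time. Which one comes next is determined by what has already been revealed. By the third part of Lemma 2, each one that is not deep is a match with conditional probability at most $2N^{A-h}=4N^A/n$. Therefore

$$\tfrac23\ \le\ e^{-2}+0.36+(2Q+1)\,4N^A/n.$$

Since $2/3-e^{-2}-0.36>1/6$, the theorem follows. □

An always correct search of expected cost $\bar Q$ succeeds within $3\bar Q$ evaluations with probability at least $2/3$, so the theorem also bounds expected cost. Taking $t=\log_2n$ gives the lower bound announced in §1. To reach $Q\le\sqrt n$, for large $n$, the construction must use $\Omega((N/\log N)\,n\log n)$ evaluations.

The two sides also match for smaller budgets. Suppose $N\ge N_0(1)$, and let $t$ be an integer with $1500t\le\log_2n$. A random vp-tree with $1500t$ levels has $\theta\le N^{-\lfloor50t/N\rfloor}$. Its guarantee $O(\theta n)$ from §2.5 is thus at most a constant times the lower bound for all indexes with $t$ evaluations per element.

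## 4 The Choice of Vantage Points.

Theorem 3 charges for the effort of selecting vantage points. We now make selection free, and allow pruning by all ancestors.

**Definition 3** *A search is ancestral if it evaluates $d(q,p_v)$ whenever $S_v$ contains an element $x$ with the following property: for the vantage point $p$ of every proper ancestor of $v$, the difference $|d(q,p)-d(x,p)|$ is less than the nearest neighbor distance of $q$.*

No ancestor's distance bounds can exclude such an element. So the unrestricted standard search is ancestral, as is its extension to the vp$^s$-tree of [1], which stores bounds for every ancestor.

**4.1 The Best Choice.** The next theorem allows vantage points to be chosen with full knowledge of the database, including its coordinates.

**Theorem 4** *Fix $N\ge16$, and draw a database of $n=2N^h$ points from $\mathcal X_{N,h}$. With probability tending to one as $h\to\infty$, the following holds for every complete vp-tree on it. Any ancestral search for a uniform query has expected cost at least*

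$$\frac{n^{1-36\log_2N/N}}{640\,N\ln n}.$$

*Proof:* Let $k$ be the largest integer with $2^{k+1}\le n/(20\ln n)$, and let $A=\lfloor36k/N\rfloor+1$. If $A>h$ the stated bound is less than one, so assume $A\le h$.

A *description* assigns two database indices to each node above depth $k$. They name its vantage point $p$ and the farthest element $z$ of its left child. A description routes a point $y$ through $k$ levels, sending it left when $d(y,p)\le d(z,p)$. Call $y$ *shallow* if its agreement with each of the $k$ vantage points on its route is less than $A$.

Fix a description and condition on the elements it names. The other elements are independent and uniform. Given $u_y$, routing $y$ takes $k$ questions about agreement with known strings. By Lemma 2, $y$ fails to be shallow with probability at most $9k/(NA)\le1/4$. By Hoeffding's inequality, $n/2$ or more unnamed elements fail with probability at most $e^{-n/8}$.

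There are at most $n^{2^{k+1}}\le e^{n/20}$ descriptions. So with probability tending to one, each of them leaves at least $n/2-2^{k+1}\ge n/4$ unnamed shallow elements. The database is almost surely tie-free, and then the description of an actual tree routes each unnamed element to its actual node. Nodes of depth $k$ hold at most $n/2^k$ elements. Hence in every tree, at least $2^{k-2}$ of them contain a shallow element.

Consider such a node and a shallow element $x$ in it. With probability at least

$$N^{-A}-nN^{-\ell}\ \ge\ N^{-A}/2,$$

the query shares its first $A$ digits with $x$, and its string does not occur in the database. The nearest neighbor distance is then at least $32\gamma$. Each ancestral vantage point $p$ has $a(q,p)=a(x,p)$, so that $|d(q,p)-d(x,p)|\le\gamma$. The node is therefore visited.

The expected cost is thus at least $2^{k-3}N^{-A}$. The result follows from $2^k>n/(80\ln n)$ and $A\le1+36\log_2n/N$. □

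For $N=1024$, for example, every vp-tree has cost $\Omega(n^{0.64})$ on these Euclidean ZPS instances.

**4.2 Corners.** Careful selection cannot help much in the worst case, but it can do harm. One coordinate-free way to seek a corner is to select, at each node, an element whose total distance to the others is greatest. We call this the *corner rule*. It examines the whole node, so §2 does not apply to it.

**Theorem 5** *For all large $n$ there is a tie-free set $U$ of $n+1$ points, with cover number at most 17 and spread $n^{O(1)}$, having the following property. Draw $q$ uniformly from $U$, and build the complete vp-tree on $U\setminus\{q\}$ by the corner rule. Then any ancestral search has expected cost $\Omega(n/\log^2n)$.*

*Proof:* Let $L=\lceil\log_2n\rceil$, $K=40L$ and $\beta=32^{-K-1}/n$. Take $U=\{1,\dots,n+1\}$, and give $x$ the *class* $c(x)\in\{1,\dots,K\}$ congruent to it modulo $K$. For $x\ne y$ put

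$$d(x,y)=\frac{\beta(x+y)}{100n}+\begin{cases}32^{-\min(c(x),c(y))}&\text{if }c(x)\ne c(y),\\ \beta|x-y|&\text{if }c(x)=c(y).\end{cases}$$

Both terms are metrics. The first is at most $0.03\beta$, and distinct values of the second differ by at least $\beta$. So $U$ is tie-free, and its spread is at most $1/\beta=n^{O(1)}$.

A subset meeting several classes splits into its lowest class and the rest, each of at most one sixteenth its diameter. A subset of one class spanning a range $R\ge K$ splits into 17 parts of diameter at most $\beta R/17+0.03\beta\le\beta R/16$. So the cover number is at most 17.

Suppose the lowest class $i$ in a node holds at most a third of its elements. Members of that class have average distance at least $\frac23\,32^{-i}$ to the elements of the node. The other members have average distance at most $\frac13\,32^{-i}+32^{-i-1}+\beta$, which is smaller. So the rule selects from class $i$. This vantage point sees its own class as nearest, and the remaining elements in numerical order. The left child receives the rest of class $i$ and an initial segment of the remaining elements. The right child receives the final segment.

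Let $k$ be the largest integer with $n/2^{k+1}\ge K^2$, so that $k<L$. We consider only nodes of depth at most $k$, each of which has at least $K^2$ elements. Call a node *fresh of rank $i$* if it consists of all database elements of class at least $i$ in some interval of integers. The root is fresh of rank 1.

Within an interval, the numbers of database elements in any two classes differ by at most two. So a fresh node of rank $i\le L$ and size $b$ has more than $L$, and at most $3b/K$, elements of class $i$. Take $j$ left steps from it, where $2^j\le K/18$. By induction and (2.1), class $i$ is still present and holds a fraction at most $6\cdot2^j/K\le1/3$. A right step then leads to a fresh node of rank $i+1$.

Let $j_0$ be the least integer with $2^{j_0}>K/18$. The fraction of paths of length $k$ containing $j_0$ consecutive left steps is at most $k2^{-j_0}<1/2$. Along each other path the preceding analysis applies throughout, so all vantage points have class at most $L$. The last node of such a path has at least $2K^2/3$ elements above its lowest class, and these are all the database elements of their classes in an interval. It therefore contains an element $x$ of class $K$.

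With probability at least $1/2$, the query has class greater than $L$. Then every ancestral vantage point $p$ on such a path satisfies $|d(q,p)-d(x,p)|\le\beta/100$, while the nearest neighbor distance exceeds $\beta$. At least $2^{k-1}=\Omega(n/K^2)$ nodes are then visited. □

On these same sets, Theorem 2 bounds the cost of random selection by $O(n^{1-c})$ for an absolute constant $c>0$.

## 5 Concluding Remarks.

In an ordered set, one more comparison per element halves the portion that a search must scan. In the worst metric spaces of cover number $N$, it takes on the order of $N$ evaluations per element to reduce that portion by a power of $N$. Within the sorting budget, and under the assumptions of §2.5, random median cuts achieve this rate.

Our constants are large, especially $N_0(s)$, and the theorems should not be read as predictions for databases of practical size. The hard spaces depend on $n$ and have wide gaps between their scales, so smoother spaces may behave much better. Theorem 5 concerns the corner rule only. The sampling procedure of [1], with constant sample sizes, retains a sublinear guarantee.

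Two questions remain. We have not determined the sharp constant multiplying $\log N/N$, either for vp-trees or for arbitrary indexes. Also, our guaranteed saving decreases with the sample size $s$, and we do not know whether this loss really occurs for the second moment criterion used in [1].

## References

[1] P. N. Yianilos, "Data structures and algorithms for nearest neighbor search in general metric spaces," *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 1993.

[2] J. K. Uhlmann, "Satisfying general proximity/similarity queries with metric trees," *Information Processing Letters*, vol. 40, 1991.

[3] A. Borodin, L. J. Guibas, N. A. Lynch, and A. C. Yao, "Efficient searching using partial ordering," *Information Processing Letters*, vol. 12, 1981.

[4] K. L. Clarkson, "Nearest neighbor queries in metric spaces," *Discrete & Computational Geometry*, vol. 22, 1999.

[5] R. Krauthgamer and J. R. Lee, "Navigating nets: simple algorithms for proximity search," *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2004.

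[6] S. Har-Peled and M. Mendel, "Fast construction of nets in low-dimensional metrics and their applications," *SIAM Journal on Computing*, vol. 35, 2006.

[7] R. Krauthgamer and J. R. Lee, "The black-box complexity of nearest-neighbor search," *Theoretical Computer Science*, vol. 348, 2005.

[8] S. Arya, D. M. Mount, A. Vigneron, and J. Xia, "Space-time tradeoffs for proximity searching in doubling spaces," arXiv:2611.36466, 2026.

[9] V. Pestov, "Lower bounds on performance of metric tree indexing schemes for exact similarity search in high dimensions," arXiv:0812.0146.

[10] P. N. Yianilos, "Excluded middle vantage point forests for nearest neighbor search," *DIMACS Implementation Challenge, ALENEX*, 1999.

[11] S. Dasgupta and K. Sinha, "Randomized partition trees for nearest neighbor search," *Algorithmica*, vol. 72, 2015.

[12] S. Haghiri, D. Ghoshdastidar, and U. von Luxburg, "Comparison-based nearest neighbor search," *Proc. AISTATS*, 2017.

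[13] B. Bustos, G. Navarro, and E. Chávez, "Pivot selection techniques for proximity searching in metric spaces," *Pattern Recognition Letters*, vol. 24, 2003.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[15] W. E. Devanny, M. T. Goodrich, and K. Jetviroj, "Parallel equivalence class sorting: algorithms, lower bounds, and distribution-based analysis," *Proc. SPAA*, 2016.
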